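# Trimmed Empirical Dimension and Minimax Rates for Semi-supervised Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the value of unlabelled data for least-squares regression with a reproducing kernel and bounded outputs. Caponnetto, Rosasco, De Vito and Verri used unlabelled samples to estimate the effective dimension $\mathcal N(\lambda)$, and so to balance an approximation term $\lambda^c$ against $\mathcal N(\lambda)/\ell$. We show that, with $\ell$ labelled and $m$ unlabelled samples, the second term can be replaced by
$$\mathcal N_0(\lambda)/\ell+\mathcal N_2(\lambda)/(\ell+m).$$
Here $\mathcal N_0$ counts the eigenvalues above $\lambda$, and $\mathcal N_2\le2\mathcal N$ is a second-order effective dimension. One estimator achieves this for every bounded kernel and every marginal, without knowing $c$. For $0<c\le1$ its constant is universal, and we prove a matching lower bound for every sequence of eigenvalue bounds and all $\ell,m$, with no logarithmic gap. For kernels bounded by one, matching a learner who knows the marginal takes no unlabelled data if $c>1$, order $\ell\log\ell$ samples if $c=1$, and order $\ell^{1/c}$ samples, up to a logarithm, if $c<1$.

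## 1 Introduction

The role of unlabelled data in kernel regression has been studied since the first optimal rates for regularized least-squares (RLS) were found. Those rates are governed by the effective dimension [5], which depends on the unknown marginal distribution. Caponnetto, Rosasco, De Vito and Verri [6] estimated it from independent unlabelled inputs and showed that the resulting parameter choice keeps the optimal rate. Their theorem assumes polynomial eigenvalue decay and a known smoothness exponent $1<c\le2$, and their procedure draws as many unlabelled points as it needs.

Later work relaxed these conditions in several ways. Cross-validation adapts to $c$, and enough unlabelled data extend the optimal rates to $c<1$ [7]. Embedding assumptions give a similar extension from labelled data alone [12], [22]. The effective dimension can be estimated from the training inputs within a Lepskii rule [3]. Polynomial decay can be weakened to two-sided doubling conditions on the eigenvalues [4]. The variance term in this theory is the effective dimension divided by the number of labels, and the number of unlabelled points enters through sufficient conditions. To our knowledge, the minimax risk has not been determined as a function of both sample sizes for a general spectrum.

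This paper determines it. Labels are needed only for the eigenvalues above the regularization level. The rest of the spectrum has a cost measured by its squared eigenvalues, and unlabelled points can pay that cost.

The paper is organized as follows. Section 2 fixes the setting and recalls the known rates. Section 3 defines an empirical dimension from a trimmed kernel matrix and bounds its expectation. Section 4 builds the estimator, proves the upper and lower bounds, and finds how many unlabelled points replace knowledge of the marginal. The results are statistical. The estimator is not RLS, and we make no claim that it can be computed efficiently.

## 2 Learning Theory

Let $X$ be a measurable space and $\rho$ a probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. We observe $\ell\ge1$ pairs $(x_i,y_i)$ drawn from $\rho$ and $m\ge0$ further inputs $x_{\ell+1},\dots,x_{\ell+m}$ drawn from $\rho_X$, all independently. We write
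$$n=\ell+m,\qquad N=n+1 .$$
With $I[f]=\int(y-f(x))^2d\rho$, the risk of an estimator $\hat f$ is
$$\mathcal E(\hat f):=\mathbb E\big(I[\hat f]-I[f_\rho]\big)=\mathbb E\|\hat f-f_\rho\|_\rho^2,$$
where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$.

### 2.1 RKHS, Covariance Operators and Dimensions

Let $K$ be a measurable positive definite kernel with $K(x,x)\le\kappa<\infty$ and separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. Put $K_x=K(\cdot,x)$ and $T=\int K_x\otimes K_x\,d\rho_X(x)$. Let $t_1\ge t_2\ge\dots$ be the positive eigenvalues of $T$, padded with zeros if the rank is finite. Let $\varphi_j$ be the eigenfunctions of the positive eigenvalues, normalized to be orthonormal in $L^2(\rho_X)$. For $\lambda>0$ define
$$\mathcal N(\lambda)=\sum_j\frac{t_j}{t_j+\lambda},\qquad \mathcal N_0(\lambda)=\#\{j:t_j>\lambda\},\qquad \mathcal N_2(\lambda)=\sum_j\min\Big(1,\frac{t_j}{\lambda}\Big)^2 .$$
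Then $\mathcal N_0\le\mathcal N_2\le2\mathcal N$, and both gaps can be arbitrarily large.

The approximation error and the priors are
$$\mathcal D(\lambda)=\min_{g\in\mathcal H}\big\{\|g-f_\rho\|_\rho^2+\lambda\|g\|_{\mathcal H}^2\big\},\qquad \mathcal F(c,R)=\Big\{\sum_j\theta_j\varphi_j:\sum_j\theta_j^2t_j^{-c}\le R^2\Big\}.$$
We denote the minimizer by $f^\lambda$. For $c=2a+1>1$, the prior is the class $\{T^av:\|v\|_{\mathcal H}\le R\}$ of [6]. If $0<c\le1$ and $f_\rho\in\mathcal F(c,R)$, then
$$\mathcal D(\lambda)=\sum_j\frac{\lambda\theta_j^2}{t_j+\lambda}\le R^2\lambda^c.\tag{1}$$

### 2.2 Known Rates

The main result of [6] can be summarized as follows.

**Theorem 1** ([6], Theorem 4). *Let $1<c\le2$, $f_\rho\in\mathcal F(c,R)$ and $t_j=O(j^{-b})$. Choose $\lambda_\ell$ from independent unlabelled data so that, with probability tending to one, it solves $\mathcal N(\lambda)=\ell\lambda^c$ up to fixed constant factors. Then the excess loss of RLS with parameter $\lambda_\ell$ is $O_P(\ell^{-cb/(cb+1)})$.*

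**Remark 1.** This theorem and the extensions cited above rest on bounds of the form
$$R^2\lambda^c+M^2\mathcal N(\lambda)/\ell,\tag{2}$$
valid when $\lambda$ exceeds a threshold that depends on $\kappa$ or on an embedding constant. For bounded outputs, the leave-one-out analysis of nonlinear predictors in [13], [18] avoids assumptions on the design. It too charges the whole dimension to the labelled sample.

**Remark 2.** A learner who knows $\rho_X$ can estimate each $\theta_j$ with $t_j>\lambda$ by $\ell^{-1}\sum_iy_i\varphi_j(x_i)$, which is unbiased and has variance at most $M^2/\ell$. The minimax risk over $\mathcal F(c,R)$ with known marginal is therefore at most
$$\mathcal P_\ell(\rho_X):=\inf_{\lambda>0}\big\{R^2\lambda^c+M^2\mathcal N_0(\lambda)/\ell\big\}.\tag{3}$$
The counting function $\mathcal N_0$ also describes the rates in [4], under conditions that make it comparable to $\mathcal N$.

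## 3 Trimmed Empirical Dimension

In this section $M=1$. We use the inputs alone to construct low-dimensional models for the values of $f_\rho$.

For an $N\times N$ matrix $A$, let $A^\circ$ be $A$ with its diagonal set to zero, and let $A_S$ be the principal submatrix indexed by $S$. Matrix norms are operator norms, and the empty matrix has norm zero. For $u\in\mathbb R^N$ put $\|u\|_N^2=N^{-1}\sum_iu_i^2$. Given $\mathbf x=(x_1,\dots,x_N)$, we identify a function with its vector of values and set $\mathbf K_{ij}=K(x_i,x_j)/N$.

**Definition 1.** *For $k=1,\dots,\ell$, let $(G_k,S_k)$ minimize $\|(\mathbf K-G)^\circ_S\|$ subject to*
$$0\preceq G\preceq\mathbf K,\qquad \operatorname{rank}G\le k,\qquad N-|S|\le kN/\ell .$$
*Let $V_k\subset\mathbb R^N$ be spanned by the range of $G_k$ and $k$ leading eigenvectors of $\mathbf K$. Put*
$$\mathcal C_k=\Big\{u\in[-1,1]^N:\ \frac1N\sum_i\min\{1,(u_i-h_i)^2\}\le\frac{3k}\ell\ \text{ for some }h\in V_k\Big\}.$$
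*The trimmed empirical dimension of $f_\rho$ is $k_{\mathbf x}=\min\{k:f_\rho\in\mathcal C_k\}$.*

The minimizer exists by compactness. We have $\dim V_k\le2k$. Also $k_{\mathbf x}\le\ell$, since $\mathcal C_\ell$ is the whole cube. The following theorem relates $k_{\mathbf x}$ to the population quantities.

**Theorem 2.** *Let $x_1,\dots,x_N$ be i.i.d. with law $\rho_X$.*

*(1) For every $\lambda>0$,*
$$\mathbb E\,k_{\mathbf x}\le1+\mathcal N_0(\lambda)+10\,\frac\ell N\,\mathcal N_2(\lambda)+132\,\ell\,\mathcal D(\lambda).$$

*(2) If $f_\rho\in\mathcal F(c,R)$ with $c>0$, and $\lambda\ge100\kappa(\log N)/N$, then*
$$\mathbb E\,k_{\mathbf x}\le C\big(1+\mathcal N_0(\lambda)+\ell\lambda^c\big),$$
*where $C$ depends only on $c,R,\kappa$.*

### 3.1 Proof

We first show that a small amount of reweighting controls any empirical covariance. Related statements appear in robust statistics [10], and the passage from matrices to vectors by Gaussian rounding is borrowed from [9].

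We use the contraction principle in the following form [16]. If the $\epsilon_i$ are independent random signs and $\psi$ is $L$-Lipschitz, then for real functions $a_i$ and $b$,
$$\mathbb E\sup_v\Big[\sum_i\epsilon_i\psi(a_i(v))+b(v)\Big]\le\mathbb E\sup_v\Big[L\sum_i\epsilon_ia_i(v)+b(v)\Big].\tag{4}$$

**Lemma 3.** *Let $Z_1,\dots,Z_p$, $p\le N$, be independent copies of a vector $Z$ in a separable Hilbert space. Assume $\mathbb E\|Z\|^2<\infty$ and $\mathbb E\,Z\otimes Z\preceq\omega I$ with $\omega>0$. There are weights $w_i\in(0,1]$, depending on the sample, such that*
$$\sum_iw_iZ_i\otimes Z_i\preceq4N\omega I,\qquad \mathbb E\sum_i\Big(\frac1{w_i}-1\Big)\le\frac{8\,\mathbb E\|Z\|^2}{\omega}.$$

PROOF. Rescale so that $\omega=1$. Let $w$ be the unique minimizer of $\sum_i(1/w_i-1)$ under the stated constraint, and let $J$ be the minimum. This is a convex problem on the finite-dimensional span of the sample, and small weights are strictly feasible.

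Put $\psi(u)=u^2$ for $|u|\le1$ and $\psi(u)=2|u|-1$ otherwise. Since $\min_{0<w\le1}(1/w-1+wu^2)=\psi(u)$, Lagrange duality gives
$$J=\sup_{Q\succeq0}\Big[\sum_i\psi\big(\langle QZ_i,Z_i\rangle^{1/2}\big)-4N\operatorname{Tr}Q\Big].$$
For all real $\gamma,u$ we have $\psi(\gamma u)\ge\min(1,\gamma^2)\psi(u)$. For a standard normal $\gamma$,
$$\mathbb E\min(1,\gamma^2)=1-\sqrt{2/(\pi e)}>1/2 .$$
Averaging over a centered Gaussian vector $v$ with covariance $Q$ therefore shows that
$$J\le2\sup_v\Big[\sum_i\psi(\langle v,Z_i\rangle)-2N\|v\|^2\Big].$$

Now $\mathbb E\psi(\langle v,Z\rangle)\le\|v\|^2$, and $\psi$ is 2-Lipschitz. Centering, symmetrization and (4) yield
$$\begin{aligned}\mathbb EJ&\le2\,\mathbb E\sup_v\Big[\sum_i\big(\psi(\langle v,Z_i\rangle)-\mathbb E\psi(\langle v,Z\rangle)\big)-N\|v\|^2\Big]\\&\le4\,\mathbb E\sup_v\Big[2\Big\langle v,\sum_i\epsilon_iZ_i\Big\rangle-\frac N2\|v\|^2\Big]=\frac8N\,\mathbb E\Big\|\sum_i\epsilon_iZ_i\Big\|^2\le8\,\mathbb E\|Z\|^2.\qquad\square\end{aligned}$$

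Applying this lemma twice controls a kernel matrix without its diagonal. Diagonal deletion for Hilbert–Schmidt kernels goes back to [14]. Regularization by modifying a few vertices is known for sparse random graphs [15].

**Lemma 4.** *Let $E$ be a bounded symmetric kernel whose integral operator on $L^2(\rho_X)$ has norm at most $\lambda$ and squared Hilbert–Schmidt norm at most $\lambda^2d$. Put $\mathbf E_{ij}=E(x_i,x_j)/N$. There is a random set $S$ with*
$$\|\mathbf E^\circ_S\|\le16\lambda,\qquad\mathbb E(N-|S|)\le10d .$$

PROOF. Fix $A\subset\{1,\dots,N\}$. For $j\notin A$ let $Z_j=E(\cdot,x_j)\in L^2(\rho_X)$. Its second moment operator is the square of the integral operator, and $\mathbb E\|Z_j\|^2\le\lambda^2d$. Lemma 3 gives weights, depending only on $(x_j)_{j\notin A}$, such that
$$\sum_{j\notin A}w_jZ_j\otimes Z_j\preceq4N\lambda^2I,\qquad\mathbb E\sum_{j\notin A}(1/w_j-1)\le8d .$$

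Condition on these inputs. The vectors $Y_i=(\sqrt{w_j}E(x_i,x_j))_{j\notin A}$, $i\in A$, are then i.i.d. Their second moment matrix is the Gram matrix of the $\sqrt{w_j}Z_j$. Its norm is at most $4N\lambda^2$, and its trace has expectation at most $N\lambda^2d$. A second application of Lemma 3 gives weights on $A$ such that
$$\sum_{i\in A}w_iY_iY_i^\top\preceq16N^2\lambda^2I,\qquad\mathbb E\sum_{i\in A}(1/w_i-1)\le2d .$$
Thus the matrix $(\sqrt{w_iw_j}\,\mathbf E_{ij})_{i\in A,j\notin A}$ has norm at most $4\lambda$. It follows that for every $u\in\mathbb R^N$,
$$\Big|\sum_{i\in A,\,j\notin A}u_iu_j\mathbf E_{ij}\Big|\le2\lambda\sum_{i=1}^N\frac{u_i^2}{w_i}.$$

Let $\delta_i$ be the average of $1/w_i-1$ over all subsets $A$. Each ordered pair $i\ne j$ has $i\in A$ and $j\notin A$ for a quarter of the subsets. Hence
$$|u^\top\mathbf E^\circ u|\le8\lambda\sum_i(1+\delta_i)u_i^2,\qquad\mathbb E\sum_i\delta_i\le10d .$$
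Take $S=\{i:\delta_i\le1\}$. $\square$

We turn to Theorem 2.

PROOF. [Item 1] Let $\Pi$ be the spectral projection of $T$ onto the eigenvalues above $\lambda$, and put $G^*_{ij}=\langle\Pi K_{x_i},K_{x_j}\rangle/N$. Then $0\preceq G^*\preceq\mathbf K$ and $\operatorname{rank}G^*\le\mathcal N_0(\lambda)$.

The nonzero eigenvalues of the kernel $E(x,x')=\langle(I-\Pi)K_x,K_{x'}\rangle$ are the positive $t_j\le\lambda$. Lemma 4 therefore gives a set $S^*$, omitting $B$ indices, with
$$\|(\mathbf K-G^*)^\circ_{S^*}\|\le16\lambda,\qquad\mathbb EB\le10\,\mathcal N_2(\lambda).$$

Let $g=\Pi f^\lambda$. Since $\|(I-\Pi)f^\lambda\|_\rho^2\le\lambda\|f^\lambda\|_{\mathcal H}^2$, we have $\|g-f_\rho\|_\rho^2\le2\mathcal D(\lambda)$. Also $\lambda\|g\|_{\mathcal H}^2\le\mathcal D(\lambda)$. So the variable
$$W=2\|f_\rho-g\|_N^2+128\lambda\|g\|_{\mathcal H}^2+B/N$$
satisfies $\mathbb EW\le132\mathcal D(\lambda)+10\mathcal N_2(\lambda)/N$. It suffices to show that
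$$k_{\mathbf x}\le k:=\lceil\max\{1,\mathcal N_0(\lambda),\ell W\}\rceil,$$
and we may assume $k\le\ell$.

The pair $(G^*,S^*)$ is feasible in Definition 1. On $U=S_k\cap S^*$ we thus have
$$\|(G^*-G_k)^\circ_U\|\le32\lambda .$$
To control the diagonal, let $U_+=\{i\in U:(G^*-G_k)_{ii}>32\lambda\}$. The matrix $(G^*-G_k)_{U_+}$ is positive definite, and hence so is $G^*_{U_+}$. It follows that $|U_+|\le\operatorname{rank}G^*\le k$. On $U'=U\setminus U_+$,
$$G^*_{U'}\preceq(G_k)_{U'}+64\lambda I.\tag{5}$$

Decompose $(g(x_i))_{i\in U'}=(G_k)_{U'}\alpha+r$ with $r$ in the null space of $(G_k)_{U'}$. Writing $|r|$ for the Euclidean norm and using (5),
$$|r|^2=\Big\langle g,\sum_{i\in U'}r_i\Pi K_{x_i}\Big\rangle\le\|g\|_{\mathcal H}\big(Nr^\top G^*_{U'}r\big)^{1/2}\le\|g\|_{\mathcal H}\sqrt{64N\lambda}\;|r| .$$
So $|r|^2/N\le64\lambda\|g\|_{\mathcal H}^2$.

Extend $\alpha$ by zeros and let $h=G_k\alpha\in V_k$. At most $B+kN/\ell+k$ indices lie outside $U'$, so
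$$\frac1N\sum_i\min\{1,(f_\rho(x_i)-h_i)^2\}\le W+\frac k\ell+\frac kN\le\frac{3k}\ell .$$
Hence $f_\rho\in\mathcal C_k$.

[Item 2] This part is a standard analysis of kernel principal components. We use the operator Bernstein inequality ([19], Theorem 7.7.1, and [17] for Hilbert spaces). Let $\Xi_i$ be independent, centered and self-adjoint, with $\|\Xi_i\|\le L$ and $\sum_i\mathbb E\Xi_i^2\preceq V$. For $z\ge\|V\|^{1/2}+L/3$,
$$\mathrm P\Big[\Big\|\sum_i\Xi_i\Big\|>z\Big]\le8\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{z^2/2}{\|V\|+Lz/3}\Big).$$
Take $\zeta_i=(T+\lambda)^{-1/2}K_{x_i}$, $\Xi_i=(\zeta_i\otimes\zeta_i-\mathbb E\zeta_i\otimes\zeta_i)/N$, $L=\kappa/(N\lambda)$ and $z=1/2$. Take $V=L\,(T(T+\lambda)^{-1}+\Pi_1)$, where $\Pi_1$ is any rank-one orthogonal projection. Then $L\le\|V\|\le2L$ and $\operatorname{Tr}V/\|V\|\le1+\kappa/\lambda\le N$. With $T_{\mathbf x}=N^{-1}\sum_iK_{x_i}\otimes K_{x_i}$, the event
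$$\tfrac12(T+\lambda)\preceq T_{\mathbf x}+\lambda\preceq\tfrac32(T+\lambda)\tag{6}$$
fails with probability at most $8N^{-4}\le1/N$. Its failure contributes at most 1 to $\mathbb Ek_{\mathbf x}$.

Let $\hat\Pi$ be the spectral projection of $T_{\mathbf x}$ onto the eigenvalues above $2\lambda$. Under (6) its rank is at most $\mathcal N_0(\lambda)$. So for $g\in\mathcal H$ and $k\ge\mathcal N_0(\lambda)$, the vector of values of $\hat\Pi g$ belongs to $V_k$. Consequently
$$k_{\mathbf x}\le1+\mathcal N_0(\lambda)+\ell\big(2\|f_\rho-g\|_N^2+4\lambda\|(I-\hat\Pi)g\|_{\mathcal H}^2\big).$$
For $c\le1$, take $g=f^\lambda$ and use (1). For $c=2a+1>1$, take $g=f_\rho=T^av$ with $\|v\|_{\mathcal H}\le R$.

If $a\le1/2$, then (6) and the Löwner–Heinz inequality give $\|(I-\hat\Pi)T^a\|\le(6\lambda)^a$, which proves the claim.

If $a>1/2$, use $\|(I-\hat\Pi)T^a\|\le(2\lambda)^a+\|T^a-T_{\mathbf x}^a\|$. The last norm is at most $\|T-T_{\mathbf x}\|^a$ for $a\le1$, and at most $a\kappa^{a-1}\|T-T_{\mathbf x}\|_{HS}$ for $a>1$ (see [1]). Since $\mathbb E\|T-T_{\mathbf x}\|_{HS}^2\le\kappa^2/N$, it contributes at most $C\ell\lambda N^{-\min(a,1)}$. By Young's inequality with exponents $c$ and $c/(2a)$, this is at most $C\ell(\lambda^c+1/N)$. $\square$

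## 4 Optimal Rates in the Semi-supervised Setting

The models $\mathcal C_k$ are built without labels. We now use the labels to select one of them and a vector in it.

### 4.1 Main Result

Divide the labels by $M$, and multiply the final prediction by $M$. Let $s=\lceil\ell/2\rceil$ and $r_k^2=2^{13}k/\ell$. The value $\hat f(x)$ is computed as follows.

`predict`$(x)$

- Set $x_N=x$. Draw a uniform permutation $\pi$ of $\{1,\dots,N\}$ and place $x_i$ at position $\pi(i)$.
- From the kernel matrix of this list, construct $\mathcal C_k$ and a maximal $r_k$-separated subset $\mathcal U_k\subset\mathcal C_k$ in the norm $\|\cdot\|_N$, for $k=1,\dots,\ell$.
- Let $(\hat k,\hat u)$ minimize $\sum_{i\le s}(y_i-u_{\pi(i)})^2+4k$ over $k$ and $u\in\mathcal U_k$.
- Return $\hat u_{\pi(N)}$.

All choices are specified by semialgebraic conditions, so they can be made measurably. Averaging over $\pi$ gives a deterministic estimator whose risk is no larger. The procedure uses only the data, $K$ and $M$.

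**Theorem 5.** *Let $K$ be any bounded kernel and $\rho$ any distribution on $X\times[-M,M]$. Let $\ell\ge1$ and $m\ge0$.*

*(1) With a universal constant $C$,*
$$\mathcal E(\hat f)\le C\inf_{\lambda>0}\Big\{\mathcal D(\lambda)+M^2\,\frac{1+\mathcal N_0(\lambda)}\ell+M^2\,\frac{\mathcal N_2(\lambda)}{\ell+m}\Big\}.\tag{7}$$

*(2) If $f_\rho\in\mathcal F(c,R)$ with $c>0$, then, with $C'$ depending only on $c,R,M,\kappa$,*
$$\mathcal E(\hat f)\le C'\Big\{\mathcal P_\ell(\rho_X)+\frac1\ell+\Big(\frac{\log N}N\Big)^c\Big\}.\tag{8}$$

Under the hypotheses of Theorem 1, $\mathcal P_\ell(\rho_X)=O(\ell^{-cb/(cb+1)})$. So (8) gives that rate in expectation, with $m=0$ and without knowledge of $c$. Inequality (7) has no restriction on $\lambda$ and no dependence on $\kappa$. The next theorem shows that it is sharp for every spectrum.

Fix a nonincreasing sequence $\tau_j\to0$ with $\tau_1>0$, and let $\mathcal N_0^\tau,\mathcal N_2^\tau$ be the dimensions computed from it. Define
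$$\mathfrak M(\ell,m)=\sup_{X,K}\ \inf_{\tilde f}\ \sup_\rho\ \mathcal E(\tilde f).$$
Here $K$ ranges over bounded kernels and $\tilde f$ over all estimators. The inner supremum is over distributions with $|y|\le M$, $f_\rho\in\mathcal F(c,R)$ and $t_j\le\tau_j$ for all $j$.

**Theorem 6.** *Let $0<c\le1$, $R,M>0$, $\ell\ge1$ and $m\ge0$. Put*
$$\Psi=\min\Big\{M^2,\ R^2\tau_1^c,\ \inf_{0<\lambda<\tau_1}\Big(R^2\lambda^c+\frac{M^2\mathcal N_0^\tau(\lambda)}\ell+\frac{M^2\mathcal N_2^\tau(\lambda)}{\ell+m}\Big)\Big\}.$$
*Then $2^{-12}\Psi\le\mathfrak M(\ell,m)\le C\Psi$ with a universal constant $C$.*

**Remark 3.** Take $R=M=1$ and $D\ge\ell$. Let $\tau_j=j^{-b}$ for $j\le D$ and $\tau_j=0$ afterwards. For $b>1/2$ the minimax risk is of order $\ell^{-cb/(cb+1)}$, for all $m$ and $D$. For $0<b<1/2$ it is of order
$$\min\Big\{1,\ \ell^{-\frac{cb}{cb+1}}+\Big(\frac{D^{1-2b}}{\ell+m}\Big)^{\frac c{c+2}}\Big\}.$$
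By comparison, for every $b<1$ the expression (2) is at least $1/2$ as soon as $D^{1-b}\ge\ell$.

**Remark 4.** Theorem 6 is uniform over bounded kernels, and the kernel in its lower bound may have $\kappa$ growing with $n$. Section 4.4 treats fixed $\kappa$.

### 4.2 Proof of the Upper Bound

An element of $\mathcal C_k$ may be arbitrarily far from its linear approximation on an unknown set of coordinates. A union bound over these sets would cost a logarithm. We avoid it by counting pairs in a random sample, in the spirit of Clarkson and Shor [8].

**Lemma 7.** *Let $V\subset\mathbb R^N$ be a subspace of dimension at most $d$, where $d\ge1$. Let $u^1,\dots,u^Q\in[-1,1]^N$ and $h^1,\dots,h^Q\in V$ satisfy*
$$\frac1N\sum_i\min\{1,(u^a_i-h^a_i)^2\}\le\varepsilon\quad\text{for all }a .$$
*If $r>0$, $r^2\ge512\varepsilon$, and $r\le\|u^a-u^b\|_N\le4r$ for all $a\ne b$, then $Q\le e^{10d}$.*

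PROOF. We may assume $Q\ge2$, so that $r\le2$ and $\varepsilon\le1/128$. Draw $\nu=\lceil128d/r^2\rceil$ independent uniform coordinates, and let $\|\cdot\|_*$ be the root mean square over them. Call $a$ *good* if
$$\|u^a-h^a\|_*\le r/8\quad\text{and}\quad\|u^a-u^1\|_*^2\le128r^2 .$$
The sample avoids $\{i:|u^a_i-h^a_i|>1\}$ with probability at least $(1-\varepsilon)^\nu\ge e^{-\nu r^2/256}$. Conditionally on this event, the two squared norms have means at most $2\varepsilon\le r^2/256$ and $32r^2$. By Markov's inequality, $a$ is good with probability at least $\frac12e^{-\nu r^2/256}$.

The vectors $h^a$ with $a$ good have mutual $\|\cdot\|_*$-distances at most $23r$. By the volume bound in dimension $d$, they can be split into at most $369^d$ cells of diameter at most $r/4$. Two good indices in the same cell satisfy $\|u^a-u^b\|_*\le r/2$.

Let $Y$ count all ordered pairs $(a,b)$ with $\|u^a-u^b\|_*\le r/2$, including those with $a=b$. Put $\beta=e^{-\nu r^2/128-8d}$. The Cauchy–Schwarz and Jensen inequalities, together with $e^8>8\cdot369$, give
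$$\mathbb EY\ge\frac{Q^2e^{-\nu r^2/128}}{4\cdot369^d}\ge2\beta Q^2 .$$

For $a\ne b$, the sampled values of $(u_i^a-u_i^b)^2/4$ lie in $[0,1]$ and have mean at least $r^2/4$. The multiplicative Chernoff bound gives
$$\mathrm P\big[\|u^a-u^b\|_*\le r/2\big]\le e^{-9\nu r^2/128}\le\beta .$$
Thus $\mathbb EY\le Q+\beta Q^2$. Comparing the two bounds, $Q\le1/\beta\le e^{10d}$. $\square$

With this lemma, the selection step follows the method of nets with bounded local entropy, due to Le Cam and Birgé (see [2]).

PROOF. [Theorem 5] By scaling, assume $M=1$. Let the test point $x_N$ be drawn independently from $\rho_X$. The permuted list is i.i.d. and independent of $\pi$. We condition on this list, and write $f$ for the vector of values of $f_\rho$ on it.

Lemma 7 applies to $\mathcal C_k$ with $d=2k$ and any $r\ge r_k$. It shows that a subset of $\mathcal C_k$ of diameter at most $4r$ is covered by $e^{20k}$ sets of diameter at most $2r$. It also shows that a subset of $\mathcal U_k$ of diameter at most $4r_k$ has at most $e^{20k}$ elements. By induction on $j\ge1$, a subset of $\mathcal U_k$ of diameter at most $2^{j+1}r_k$ has at most $e^{20kj}$ elements.

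At most one $u\in\mathcal U_k$ has $\|u-f\|_N<r_k/2$. On the shell $2^{j-2}r_k\le\|u-f\|_N<2^{j-1}r_k$, $j\ge1$, we have $s\|u-f\|_N^2/32\ge8\cdot4^jk\ge32kj$. Therefore
$$\sum_k\sum_{u\in\mathcal U_k}e^{-k-s\|u-f\|_N^2/32}\le\sum_{k\ge1}e^{-k}\Big(1+\sum_{j\ge1}e^{-12kj}\Big)\le1.\tag{9}$$

Let $\mathcal L(u)=\sum_{i\le s}(y_i-u_{\pi(i)})^2$. Given $\pi$, the labels are independent, lie in $[-1,1]$ and have means $f_{\pi(i)}$. For $u\in[-1,1]^N$, Hoeffding's lemma gives
$$\mathbb E\big[e^{(\mathcal L(f)-\mathcal L(u))/4}\mid\pi\big]\le\prod_{i\le s}e^{-(u-f)_{\pi(i)}^2/8}\le\prod_{i\le s}\Big(1-\frac{(u-f)_{\pi(i)}^2}{16}\Big).$$
By Maclaurin's inequality, the average of the last product over $\pi$ is at most $e^{-s\|u-f\|_N^2/16}$. Summing over $k$ and $u$, and using (9) and Jensen's inequality,
$$\mathbb E\Big[\frac{\mathcal L(f)-\mathcal L(\hat u)}4+\frac s{32}\|\hat u-f\|_N^2-\hat k\Big]\le0.\tag{10}$$

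Choose $u^*\in\mathcal U_{k_{\mathbf x}}$ within distance $r_{k_{\mathbf x}}$ of $f$. Then $\mathcal L(\hat u)+4\hat k\le\mathcal L(u^*)+4k_{\mathbf x}$ and $\mathbb E[\mathcal L(u^*)-\mathcal L(f)]=s\|u^*-f\|_N^2$. So (10) implies
$$\mathbb E\|\hat u-f\|_N^2\le8r_{k_{\mathbf x}}^2+32k_{\mathbf x}/s\le2^{17}k_{\mathbf x}/\ell .$$

The vector $\hat u$ is determined by the list, $\pi(1),\dots,\pi(s)$ and $y_1,\dots,y_s$. Given these, $\pi(N)$ is uniform on the remaining $N-s\ge N/2$ positions. Removing the conditioning, we obtain
$$\mathcal E(\hat f)\le2^{18}\,\mathbb Ek_{\mathbf x}/\ell .$$
Item 1 now follows from Theorem 2(1). For Item 2, apply Theorem 2(2) at $\max\{\lambda,100\kappa(\log N)/N\}$, use that $\mathcal N_0$ is nonincreasing, and take the infimum over $\lambda$. $\square$

### 4.3 Proof of the Minimax Rate

We need two lower bounds. The first is Assouad's classical argument [20], and it holds even when the marginal is known.

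**Lemma 8.** *Fix $\rho_X$ and orthonormal functions $\phi_1,\dots,\phi_k$. Suppose that $\ell\theta^2\le M^2/16$, and that all the functions $f_v=\theta\sum_jv_j\phi_j$, $v\in\{\pm1\}^k$, are bounded by $M/2$. Let the labels take the values $\pm M$ with conditional mean $f_v$. For any $m$, every estimator has risk at least $k\theta^2/4$ for some $v$.*

PROOF. If $v$ and $v'$ differ in one coordinate, the Kullback–Leibler divergence between the two laws of the data is at most
$$\ell\int\frac{(f_v-f_{v'})^2}{M^2-f_{v'}^2}\,d\rho_X\le\frac{16\ell\theta^2}{3M^2}\le\frac13 .$$
Their total variation distance is therefore below $1/2$. For uniform $v$, the sign of $\langle\tilde f,\phi_j\rangle_\rho$ thus differs from $v_j$ with probability at least $1/4$. By Bessel's inequality, each such error costs at least $\theta^2$. $\square$

The second bound hides one large eigenvalue among many small ones.

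**Lemma 9.** *Let $t>0$ and $0<\theta\le M$. Let $q\le2n$ and $D_1,\dots,D_J$ be positive integers with $\sum_g1/D_g=1/q$, and put $p=q/(2n)$. There are a kernel on a finite set, with $\kappa=2ntJ$, and a family of distributions with $|y|\le M$, such that:*

*(1) for each distribution, the positive eigenvalues are $t$, once, and $tq/D_g$, repeated $D_g-1$ times for each $g$;*

*(2) $f_\rho$ is an eigenfunction for the eigenvalue $t$, with $\|f_\rho\|_\rho^2=\theta^2p$;*

*(3) every estimator has risk at least $\theta^2p/2$ for some member of the family, even if all $n$ inputs are labelled.*

PROOF. Split $\sum_gD_g$ coordinates into groups of sizes $D_g$. Let $X$ consist of $0$ and of the vectors with entries in $\{0,\pm1\}$ that have exactly one nonzero entry in each group. Put $K(x,x')=2nt\langle x,x'\rangle$.

For a sign vector $v$, generate $(x,y)$ as follows. With probability $1-p$, set $x=0$ and $y=0$. Otherwise draw a fair sign $\xi$ and, independently, one uniform coordinate from each group. Give each chosen coordinate $j$ the value $\xi v_j$, and set $y=\theta\xi$.

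Let $v^g$ be the restriction of $v$ to group $g$, and let $w=(v^g/D_g)_g$. Identifying $\mathcal H$ with the coordinate space,
$$T=tq\Big[\bigoplus_g\frac1{D_g}\Big(I-\frac{v^g(v^g)^\top}{D_g}\Big)+ww^\top\Big].$$
The direct sum annihilates $w$, and $|w|^2=1/q$. This proves (1). Moreover $y=\theta q\langle w,x\rangle$ almost surely, which proves (2).

For (3), draw $v$ uniformly. Given that the test point is nonzero, its support meets that of a fixed training input with probability at most $p\sum_g1/D_g=1/(2n)$. So, with probability at least $p/2$, the test point is nonzero and its support is disjoint from all training supports.

On this event, the signs $v_j$ on the test support are uniform and independent of the training data. The test sign $\xi$ is therefore fair, given the training data and the test point. Since $f_\rho(x)=\theta\xi$, the conditional squared error is at least $\theta^2$. $\square$

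PROOF. [Theorem 6] The zero estimator has risk at most $\min\{M^2,R^2\tau_1^c\}$. Both dimensions are monotone in the eigenvalues, and $\mathcal N_0^\tau(\lambda)\ge1$ for $\lambda<\tau_1$. The upper bound thus follows from (1) and (7).

For the lower bound, define $t$ by $R^2t^c=\Psi/2$. Then $t<\tau_1$, so $k:=\mathcal N_0^\tau(t)\ge1$ and
$$\frac{M^2k}\ell+\frac{M^2\mathcal N_2^\tau(t)}n\ge\frac\Psi2.\tag{11}$$

*Case 1: $k\ge\ell\Psi/(64M^2)$.* Take the uniform marginal on $k$ points and $K(x,x')=kt\,\mathbf 1_{x=x'}$. There are $k$ eigenvalues equal to $t<\tau_k$. Apply Lemma 8 with $\phi_j=\sqrt k\,\mathbf 1_{\{j\}}$ and $\theta^2=\Psi/(1024k)$. We have $\ell\theta^2\le M^2/16$, $|f_v|\le M/32$ and $k\theta^2\le R^2t^c$. So all the distributions are admissible, and the risk is at least $2^{-12}\Psi$.

*Case 2: $k<\ell\Psi/(64M^2)$.* Now $q:=\lfloor n\Psi/(64M^2)\rfloor\ge1$, and (11) gives $\mathcal N_2^\tau(t)\ge16q$.

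Assign each $j$ with $\tau_j>0$ to the level $i\ge0$ for which $2^{-i}\le\min(1,\tau_j/t)<2^{1-i}$. If level $i$ has $d_i$ indices, then $\sum_id_i4^{-i}\ge4q$. From level $i$ form $\lfloor d_i/(2^iq)\rfloor$ disjoint groups of size $2^iq$, and give each the weight $2^{-i}$. The total weight is at least
$$\frac1q\sum_id_i4^{-i}-2\ge2 .$$
List the groups by nonincreasing weight. The weights are powers of $1/2$, so some partial sum equals 1. Keep the corresponding groups. Their sizes satisfy $\sum_g1/D_g=1/q$, and every index $j$ in group $g$ has $\tau_j\ge tq/D_g$.

Apply Lemma 9 with these sizes and $\theta=M$. Match the eigenvalue $t$ with $\tau_1$. Match the eigenvalues from group $g$ with the indices of that group other than its smallest. Each eigenvalue is then bounded by a distinct $\tau_j$, so $t_j\le\tau_j$ for all $j$.

Finally, $\Psi/256\le M^2p\le\Psi/128\le R^2t^c$. Hence $f_\rho\in\mathcal F(c,R)$, and the risk is at least $\Psi/512$. $\square$

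### 4.4 How Many Unlabelled Data Are Needed

We return to the aim of [6], which is to perform as well as if the marginal were known. In this section $\kappa=R=M=1$.

For $c\ge1$, the benchmark $\mathcal P=\mathcal P_\ell(\rho_X)$ is the minimax risk for each individual marginal, up to a constant. To see this, suppose $\mathcal P>0$, and let $t^c=\mathcal P/2$ and $k=\mathcal N_0(t)$. By (3), $k\ge\ell\mathcal P/2$, so $k\ge1$ and $t<1$. Apply Lemma 8 to $\varphi_1,\dots,\varphi_k$ with $\theta^2=\mathcal P/(32k)$. The functions $f_v$ belong to $\mathcal F(c,1)$, and
$$\|f_v\|_\infty^2\le\|f_v\|_{\mathcal H}^2\le k\theta^2/t\le1/16 .$$
So every estimator has worst-case risk at least $\mathcal P/128$.

Call a sequence $m(\ell)$ *sufficient for $c$* if there are an algorithm and a constant $A$ such that
$$\mathcal E(\tilde f)\le A\big(\mathcal P_\ell(\rho_X)+1/\ell\big)$$
for all $\ell$, all kernels bounded by one, and all $\rho$ with $|y|\le1$ and $f_\rho\in\mathcal F(c,1)$.

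**Theorem 10.**

*(1) For $c>1$, $m=0$ is sufficient.*

*(2) For $c=1$, $m(\ell)$ is sufficient if and only if $\liminf m(\ell)/(\ell\log\ell)>0$.*

*(3) For $0<c<1$, the condition $\liminf m(\ell)/\ell^{1/c}>0$ is necessary, and $\liminf m(\ell)/(\ell^{1/c}\log\ell)>0$ is sufficient.*

PROOF. All the sufficiency claims follow from (8).

For necessity in (3), suppose $n\le\ell^{1/c}$. Apply Lemma 9 with
$$J=\big\lceil(\ell^{1/c}/n)^{1/2}\big\rceil,\qquad q=2n,\qquad D_g=qJ,\qquad t=\frac1{2nJ},\qquad\theta^2=t^c .$$
Then $\kappa=1$ and $f_\rho\in\mathcal F(c,1)$. All eigenvalues but one are at most $\ell^{-1/c}$, so $\mathcal P_\ell\le2/\ell$. The worst-case risk is at least
$$\frac{t^c}2\ge\frac1{8\ell}\Big(\frac\ell{n^c}\Big)^{1/2}.$$
Sufficiency thus forces $n^c\ge\ell/(24A)^2$. Since $\ell=o(\ell^{1/c})$, the claim follows.

For necessity in (2), fix $u=\max\{1,192A\}$ and let $\ell\ge2u+1$. Take $X=\{1,\dots,\ell\}$ and $K(x,x')=\mathbf 1_{x=x'}$. Let $\rho^0$ be uniform on $X\times\{\pm1\}$, and put
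$$\rho^j=(1-u/\ell)\rho^0+(u/\ell)\,\delta_{(j,1)},\qquad j\in X.$$
Under $\rho^j$, the point $j$ has mass at least $u/\ell$, and every other point has mass in $[1/(2\ell),1/\ell]$. These masses are the eigenvalues, so $\mathcal P_\ell\le2/\ell$. The regression function vanishes outside $j$ and takes a value in $[1/2,1]$ at $j$, so it belongs to $\mathcal F(1,1)$. A sufficient algorithm therefore has risk at most $u/(64\ell)$ under every $\rho^j$.

Let $\mathrm P_j$ be the law of the data under $\rho^j$, and let $\Gamma=\{x:\tilde f(x)\ge1/4\}$. Under $\rho^j$, the event $j\notin\Gamma$ costs at least $u/(16\ell)$, and each other element of $\Gamma$ costs at least $1/(32\ell)$. By Markov's inequality, the event
$$\Omega_j=\{j\in\Gamma,\ |\Gamma|\le2u+1\}$$
has $\mathrm P_j(\Omega_j)\ge1/2$. On the other hand $\sum_j\mathrm P_0(\Omega_j)\le2u+1$, so some $j$ has $\mathrm P_0(\Omega_j)\le(2u+1)/\ell$. For this $j$, the data processing inequality gives
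$$\frac12\log\frac\ell{2u+1}-\log2\le n\,\mathrm{KL}(\rho^j\|\rho^0)\le\frac n\ell\,(u+1)\log(2u+1).$$
Since $u$ is fixed, $\liminf m(\ell)/(\ell\log\ell)>0$. $\square$

We do not know whether the logarithm in Item 3 can be removed.
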